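# The Best Number of Nearest Neighbors and the Arithmetic of the Regression Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the smallest mean squared error of the equally weighted nearest-neighbor regression estimate at a point $x\in\mathbb R^d$. The number of neighbors may be any function of the sample, up to a small fraction of the sample size $n$. We assume that the design density is positive at $x$, that it and the regression function $r$ are $C^2$ near $x$, that the leading bias coefficient is nonzero, and a $(2+\delta)$-moment condition.

For responses with bounded conditional densities the order is $n^{-16/(3(d+4))}$, against $n^{-4/(d+4)}$ for the best deterministic choice. For integer responses charging two consecutive values, such as binary responses, the order depends on the arithmetic of the number $r(x)$. It is $n^{-6/(d+4)}$ if $r(x)$ is rational. It is $n^{-16/(3(d+4))}$ if and only if $\inf_{a,q}q^3|r(x)-a/q|>0$. If the irrationality exponent of $r(x)$ exceeds 3, the exponent of the rate oscillates between two explicit limits. These orders are lower bounds for every data-driven rule. A data-driven rule attains them when $d\ge3$ and the two functions are sufficiently smooth.

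*Key words and phrases:* nearest-neighbor regression, data-driven bandwidth, lower bound, random walk, first entrance time, Diophantine approximation.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$ and $r(z)=E(Y\mid X=z)$. Fix $x$ with $f(x)>0$, and put $p=r(x)$. List the responses as $Y_{(1)},\dots,Y_{(n)}$ in increasing order of $|X_i-x|$. The nearest-neighbor estimates of $p$ are
$$
r_{n,k}=k^{-1}\bigl(Y_{(1)}+\dots+Y_{(k)}\bigr).
$$
These are also the values taken by the Nadaraya–Watson estimate with the uniform kernel on a ball, as its bandwidth runs through the nonempty windows. Their leading bias is proportional to
$$
\gamma=\frac{\operatorname{tr}\nabla^2r(x)}{2d}+\frac{\nabla r(x)\cdot\nabla f(x)}{d\,f(x)} .
$$
If $\gamma\ne0$, the best deterministic $k=o(n)$ has the order of
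$$
N=\lceil n^{4/(d+4)}\rceil ,
$$
and its mean squared error has order $N^{-1}$; see Mack [11].

Mack and Müller [12], extending work of Krieger and Pickands [10] and Abramson [1] on densities, proved weak convergence of the kernel regression error as a process in the bandwidth. They deduced that a consistently estimated bandwidth gives the same limit law as the optimal deterministic one, and they obtained nearest-neighbor bandwidths as a case of local scaling. Their kernels are differentiable. For equal weights and $d=1$, the corresponding limit theorem is due to Bhattacharya and Mack [2].

Thus the data can match the best deterministic choice. We ask by how much they can beat it. Let $\kappa_n\ge N$ be the largest number of neighbors allowed, at most a small fraction of $n$, and set
$$
D_n=\min_{1\le k\le\kappa_n}|r_{n,k}-p| . \tag{1}
$$
Every rule $\hat k\le\kappa_n$, even one that uses knowledge of the true distribution, has mean squared error at least $ED_n^2$. Under the conditions of Section 2 we obtain the following orders, up to constant factors.

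| Responses | Order of $ED_n^2$ |
|---|---|
| bounded conditional densities | $N^{-4/3}$ |
| integer valued, $\inf q^3\lvert p-a/q\rvert>0$ | $N^{-4/3}$ |
| integer valued, $p$ rational | $N^{-3/2}$ |
| binary, worst case over $p\in[1/4,3/4]$ | $N^{-5/4}$ |

The Diophantine condition in the second line is necessary as well as sufficient. All four lines follow from a two-sided estimate of $P(D_n>\varepsilon)$ that holds for every $p$ and every $\varepsilon\le N^{-1/2}$. For $d\ge3$ and sufficiently smooth $f$ and $r$, we give a data-driven rule whose mean squared error has the order of $ED_n^2$. The Gaussian limit in [12] depends on the model only through $f$, $r$ and the conditional variance. The table shows that these three functions do not determine how much can be gained by choosing $k$ from the data.

The idea is as follows. The event $D_n>\varepsilon$ says that the random walk $S_k=k(r_{n,k}-p)$ avoids the thin wedge $|S_k|\le\varepsilon k$. Up to a certain time $K$ the walk can jump across the wedge without landing in it. From then until time $N$, when the bias takes over, it must essentially keep to one side. This has probability of order $(K/N)^{1/2}$. For continuous responses $K=\varepsilon^{-2/3}$. For integer responses the walk can land only on lattice points, and $K$ depends on both the number of these points in the wedge and their clustering.

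We mention the earlier work closest to ours. Kpotufe [9] chooses $k$ locally and nearly attains the rate for Lipschitz functions at the local dimension. Improvements on the usual rate at a fixed function arise from superefficiency (Brown, Low and Zhao [3]) and from zero-bias bandwidths (Sain and Scott [14]). Devroye and Lugosi [7] prove an impossibility theorem for tuning variable bandwidths in $L_1$. None of these determines the order of (1).

On the probabilistic side, Chung and Erdős [4] studied almost sure lower limits of $|S_k|$, including Bernoulli sums with irrational $p$, where Diophantine approximation already enters. The square-root decay of the probability of avoiding a fixed bounded set is due to Kesten and Spitzer [8] and Vysotsky [15]. Denisov, Sakhanenko and Wachtel [5] treat one-sided boundaries with nonidentical increments, and our optional stopping argument in Proposition 2 is of a kind familiar from that literature. To our knowledge, the scale $K$ in (2) below and the resulting rates are new.

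## 2. Preliminaries

The following conditions are assumed throughout.

- **(A1)** $f$ and $r$ are twice continuously differentiable near $x$, and $f(x)>0$.
- **(A2)** $\gamma\neq0$.
- **(A3)** $EY^2<\infty$, and for some $0<\delta\le1$ the function $E(|Y|^{2+\delta}\mid X=z)$ is bounded near $x$.

We also assume one of the next two.

- **(C)** For $z$ near $x$, the laws of $Y$ given $X=z$ have uniformly bounded densities.
- **(I)** $Y$ is integer valued, and for some integer $y_0$ both $P(Y=y_0\mid X=z)$ and $P(Y=y_0+1\mid X=z)$ are bounded away from zero near $x$.

Condition (I) covers binary responses with $0<p<1$ and Poisson responses with $p>0$.

Let $0<\varepsilon<1$. Call a fraction $a/q$, in lowest terms with $q\ge1$, *admissible* for $\varepsilon$ if
$$
q\le\varepsilon^{-1/3},\qquad |qp-a|\le\varepsilon^{1/3}.
$$
Dirichlet's approximation theorem provides such a fraction. Take any one, put $\Delta=|p-a/q|$, and define
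$$
K=\begin{cases}
\varepsilon^{-2/3}&\text{under (C)},\\[2pt]
q^2&\text{under (I), if }\Delta\le\varepsilon,\\[2pt]
\max\Bigl\{\varepsilon^{-2/3},\ \dfrac1{q\sqrt{\varepsilon\Delta}}\Bigr\}&\text{under (I), if }\Delta>\varepsilon.
\end{cases}\tag{2}
$$
In all cases $1\le K\le1/\varepsilon$. Every result below holds for every admissible fraction.

Fix a constant $C_0$. Call a random variable $\xi$ *regular* if $E|\xi|^{2+\delta}\le C_0$ and

- in case (C), $\xi$ has a density bounded by $C_0$;
- in case (I), $\xi+p$ is integer valued and takes two consecutive values with probability at least $1/C_0$ each.

The variances of regular variables are bounded above and away from zero. In Sections 2 and 3, positive constants $c,C$ depend only on $C_0$ and $\delta$ unless we say otherwise. In particular, they do not depend on $p$ or $\varepsilon$. We write $u\asymp v$ for $cv\le u\le Cv$.

The first lemma is a uniform version of the classical local limit theorem.

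**Lemma 1.** *Let $W_j$ be a sum of $j$ independent regular variables. Let $g_j$ be its density in case (C), and its mass function on $\mathbb Z-jp$ in case (I). Uniformly over all such sums, the standardized $W_j$ is asymptotically normal, and $g_j\le Cj^{-1/2}$ for all $j\ge1$. There is also a constant $j_0$ such that*
$$
g_j(z)\ge cj^{-1/2}\qquad\text{if }j\ge j_0\text{ and }|z-EW_j|\le3\sqrt j .
$$

*Proof.* Asymptotic normality is Lyapunov's theorem. Let $\chi$ be the characteristic function of a regular $\xi$, and let $\xi'$ be an independent copy. Then $1-|\chi(t)|^2=E[1-\cos t(\xi-\xi')]$. In case (I) this is at least $ct^2$ for $|t|\le\pi$.

In case (C), $\xi-\xi'$ has a bounded density and lies in a fixed interval with probability at least $1/2$. The points $y$ of that interval with $\operatorname{dist}(ty,2\pi\mathbb Z)\le\eta\min(|t|,1)$ form a set of length at most $C\eta$. A small fixed $\eta$ therefore gives $1-|\chi(t)|^2\ge c\min(t^2,1)$ for all $t$. Moreover $\int|\chi|^2\le2\pi C_0$ by Plancherel's identity.

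Put $s_j^2=\operatorname{var}W_j\asymp j$, and apply Fourier inversion to $s_jg_j$ along any triangular array. After rescaling, dominated convergence applies on the range $|t|\le\pi$. In case (C) the remaining range contributes at most $C\sqrt j\,e^{-c(j-2)}$. Hence
$$
\sup_z\bigl|s_jg_j(z)-\varphi\bigl((z-EW_j)/s_j\bigr)\bigr|\to0,
$$
where $\varphi$ is the standard normal density. Both bounds follow for large $j$. For bounded $j$, use $g_j\le\max(C_0,1)$. ∎

The next lemma controls a walk that has a fixed chance of being stopped whenever it comes near zero. It requires no separate estimate of overshoots.

**Lemma 2.** *There are constants $\eta_0\le1\le b_0$ with the following property. Let $Z_k=z_0+\xi_1+\dots+\xi_k$, $k\le m$, have independent increments which are translates of regular variables, with $|E\xi_i|\le\eta_0m^{-1/2}$. Let $\sigma$ be a stopping time for its filtration $(\mathcal F_k)$. Then*
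$$
E(Z_{\sigma\wedge m}-z_0)^2\le CE(\sigma\wedge m). \tag{3}
$$
*Suppose also that $b_0\le b\le\sqrt m$ and $|z_0|\le b$, and that for some integer $\ell\ge1$ and some $\pi_0\in(0,1]$,*
$$
P(\sigma\le k+\ell\mid\mathcal F_k)\ge\pi_0\quad\text{on }\{|Z_k|\le b\},\qquad 0\le k\le m-\ell .
$$
*Then*
$$
E(\sigma\wedge m)\le C\sqrt m\,\Bigl(b+\frac{\ell}{\pi_0b}\Bigr). \tag{4}
$$

*Proof.* Put $T=E(\sigma\wedge m)$ and $\alpha=\eta_0m^{-1/2}$. The centered part of $Z_{\sigma\wedge m}-z_0$ has second moment at most $CT$. Its drift part has second moment at most $\alpha^2mT\le T$. This proves (3).

For (4), let
$$
\nu(y)=E\sum_{0\le k<\sigma\wedge m}1\{|Z_k|\le y\},\qquad
U=\max_{k\le m}E|Z_{\sigma\wedge k}|+\alpha T .
$$
Start a trial of $\ell$ steps at time 0. Start each later trial at the first visit to $[-b,b]$ at or after the end of the preceding one. Every visit counted by $\nu(b)$ belongs to a trial begun before $\sigma\wedge m$. At most one of these trials runs past $m$, and each of the others reaches $\sigma$ with conditional probability at least $\pi_0$. Hence
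$$
\nu(b)\le2\ell/\pi_0 . \tag{5}
$$

Define $V_y(z)=z^2/(4y)$ for $|z|\le2y$, and $V_y(z)=|z|-y$ otherwise. This function is nonnegative, convex and 1-Lipschitz, and $|z|-y\le V_y(z)\le|z|$. Put
$$
G_{i,y}(z)=EV_y(z+\xi_i-E\xi_i)-V_y(z)\ge0 .
$$
Summing the increments of $V_y(Z)$ gives
$$
\Bigl|EV_y(Z_{\sigma\wedge k})-V_y(z_0)-E\sum_{0\le i<\sigma\wedge k}G_{i+1,y}(Z_i)\Bigr|\le\alpha T. \tag{6}
$$
If $|z|\le y$ and $y\ge b_0$, with $b_0$ large, then
$$
G_{i,y}(z)\ge(4y)^{-1}E\bigl[(\xi_i-E\xi_i)^2;\,|\xi_i-E\xi_i|\le y\bigr]\ge c/y .
$$
So (6) yields $\nu(y)\le CyU$ for $y\ge b_0$. With Markov's inequality, this gives
$$
T\le\nu(\sqrt m)+\sum_{k<m}P(|Z_{\sigma\wedge k}|>\sqrt m)\le C\sqrt m\,U. \tag{7}
$$

Now take $y=b/4$. The bound $V_y''\le1/(2y)$ gives $G_{i,y}\le C/b$ everywhere. If $|z|>b$, then $V_y$ is affine within distance $|z|/2$ of $z$, so the moment bound gives $G_{i,y}(z)\le C|z|^{-1-\delta}$. By (6) and (7),
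$$
\begin{aligned}
U&\le2b+C\frac{\nu(b)}b+C\sum_{l\ge0}(2^lb)^{-1-\delta}\nu(2^{l+1}b)+2\alpha T\\
&\le2b+C\frac{\nu(b)}b+C(b_0^{-\delta}+\eta_0)U .
\end{aligned}
$$
Choose $b_0$ and $\eta_0$ so that the last term is at most $U/2$. Then (5) and (7) give (4). ∎

## 3. The First Entrance Time of the Process $S_k$

In this section $S_k=\xi_1+\dots+\xi_k$ has independent regular increments, and
$$
\tau=\min\{k\ge1:|S_k|\le\varepsilon k\}.
$$
Lemmas 3 and 4 identify $K$ as the time scale of $\tau$.

**Lemma 3.** *If $1\le t\le K$ and $|E\xi_i|\le t^{-1/2}$ for $i\le t$, then $P(\tau\le t)\le C(t/K)^{1/2}$.*

*Proof.* In case (C), Lemma 1 gives
$$
P(\tau\le t)\le C\sum_{k\le t}\varepsilon\sqrt k\le C(t/K)^{3/2}.
$$

In case (I), call $(k,s)\in\mathbb Z^2$ a *wedge point* if $k\ge1$ and $|s-kp|\le\varepsilon k$. Let $\Gamma(u)$ count the wedge points with $k\le u$, and let $q_*$ be the least $k$ of any wedge point.

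If the points counted by $\Gamma(u)$ lie on one line through the origin, they are multiples of a single wedge point, so $\Gamma(u)\le u/q_*$. Otherwise, together with the origin, they span a lattice polygon whose area is between $1/2$ and $\varepsilon u^2$. Pick's formula then gives $\Gamma(u)\le2\varepsilon u^2+1\le4\varepsilon u^2$. A given wedge point is hit with probability at most $Ck^{-1/2}$. Summing over the blocks $u/2<k\le u$, for $u=t,t/2,\dots$, we obtain
$$
P(\tau\le t)\le C\bigl(\sqrt t/q_*+\varepsilon t^{3/2}\bigr). \tag{8}
$$

Put $\theta=q\Delta\le\varepsilon^{1/3}$. Define the *level* of a wedge point to be the integer $j=qs-ak$. It satisfies
$$
|j-k(qp-a)|\le q\varepsilon k,\qquad |j|\le k(\theta+q\varepsilon)\le2k\varepsilon^{1/3}. \tag{9}
$$
A nonzero level thus forces $k\ge\varepsilon^{-1/3}/2$. Level zero forces $q\mid k$ and $\Delta\le\varepsilon$. Suppose that $\Delta\le\varepsilon$, or that $\Delta>\varepsilon$ and $K=\varepsilon^{-2/3}$. In both cases $q_*\ge\sqrt K/2$ and $\varepsilon\le K^{-3/2}$, so (8) proves the lemma.

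There remains the case $\Delta>\varepsilon$ and $K=1/(q\sqrt{\varepsilon\Delta})>\varepsilon^{-2/3}$. Here $q^2\Delta<\varepsilon^{1/3}$, and therefore
$$
\theta^2K=q\Delta^{3/2}\varepsilon^{-1/2}\le1 .
$$
Fix a block $u/2<k\le u$ with $u\le t$. By (9), its wedge points have levels $1\le|j|\le2\theta u$. Those of any one level have $k$ in a subinterval $J$ of the block, of length at most $2\varepsilon u/\Delta$.

Let $k_1$ be the first integer in $J$, and put $M=\max_{k\in J}|S_k-S_{k_1}|$. This variable is independent of $S_{k_1}$. Doob's inequality and the bound on the means give $EM\le C(\varepsilon u/\Delta)^{1/2}$. Since $\varepsilon u\le1$, an entrance during $J$ implies $|S_{k_1}|\le1+M$. By Lemma 1, this has probability at most $Cu^{-1/2}(1+EM)$. Summing over the levels bounds the probability of an entrance in the block by
$$
C\theta u\bigl(u^{-1/2}+\sqrt{\varepsilon/\Delta}\bigr)=C\bigl(\theta\sqrt u+u/K\bigr)\le C(u/K)^{1/2}.
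$$
Summation over the blocks finishes the proof. ∎

**Lemma 4.** *Let $A=\max(b_0^2,j_0)$, $\ell=\lfloor(A+4)K\rfloor$ and $k_0\ge0$. Suppose that $|E\xi_i|\le\ell^{-1/2}$ for $k_0<i\le k_0+\ell$. On the event $|S_{k_0}|\le b_0\sqrt K$,*
$$
P\bigl(|S_k|\le\varepsilon k\text{ for some }k_0<k\le k_0+\ell\ \big|\ \mathcal F_{k_0}\bigr)\ge c .
$$

*Proof.* We work conditionally on $\mathcal F_{k_0}$. We shall choose a set $\mathcal T$ of integers in $I=[k_0+AK,\,k_0+(A+4)K]$. For each $k\in\mathcal T$ we choose a target $J_k\subset[-1,1]\cap[-\varepsilon k,\varepsilon k]$. In case (C) the targets are intervals of a common length $w$. In case (I) each is a single point of $\mathbb Z-kp$, and we set $w=1$. Let
$$
H=\sum_{k\in\mathcal T}1\{S_k\in J_k\},\qquad
\mathcal E=\max_{k\in\mathcal T}\sum_{l\in\mathcal T,\ l>k}(l-k)^{-1/2}.
$$
Each $J_k$ lies within $3\sqrt{k-k_0}$ of the conditional mean of $S_k$. Lemma 1 therefore gives
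$$
EH\ge cw|\mathcal T|K^{-1/2},\qquad EH^2\le(1+Cw\mathcal E)\,EH .
$$
By the Cauchy–Schwarz inequality,
$$
P(H>0)\ge c\,\frac{w|\mathcal T|K^{-1/2}}{1+w\mathcal E}. \tag{10}
$$
We bound the right side from below in each of the three cases.

*Case (C).* Take all the integers in $I$, and $J_k=[-\varepsilon K,\varepsilon K]$. Then $w=2K^{-1/2}$, $|\mathcal T|\ge3K$ and $\mathcal E\le C\sqrt K$.

*Case (I), $\Delta\le\varepsilon$.* Take the multiples of $q$ in $I$. Let $J_k=\{s-kp\}$, where $s$ is an integer nearest to $kp$. Then $|s-kp|\le\min(1,k\Delta)$, as required. We have $|\mathcal T|\ge3q=3\sqrt K$ and $\mathcal E\le\sum_{i\le4q}(iq)^{-1/2}\le4$.

*Case (I), $\Delta>\varepsilon$.* After a reflection we may assume $\theta=qp-a>0$. Put $\Lambda=\varepsilon K/\theta$. Admissibility and (2) give
$$
\theta K\ge1,\qquad \Lambda\ge1,\qquad q\Lambda\le1/\theta,\qquad
\varepsilon K^{3/2}\ge\max\bigl\{1,\sqrt{\Lambda/q}\bigr\}. \tag{11}
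$$
The third inequality uses $q\varepsilon K=\max\{q\varepsilon^{1/3},\sqrt{\varepsilon/\Delta}\}\le1$. The last one restates the two lower bounds on $K$ in (2).

There are between $2\theta K$ and $4\theta K$ integers $j$ with $j/\theta\in[k_0+AK,\,k_0+(A+3)K]$. For each of them define
$$
\mathcal T_j=\{k\in\mathbb Z:\ 0\le k-j/\theta<q\Lambda,\ \ ak+j\equiv0\pmod q\}.
$$
Since $a$ and $q$ are coprime, $\mathcal T_j$ is an arithmetic progression with difference $q$. It has between $\Lambda/2$ and $2\Lambda$ terms. By (11), these progressions are disjoint and contained in $I$. Their union $\mathcal T$ has at least $\theta K\Lambda=\varepsilon K^2$ elements.

For $k\in\mathcal T_j$, take $s=(ak+j)/q$ and $J_k=\{s-kp\}$. This is a valid target, because
$$
|s-kp|=|j-k\theta|/q\le\varepsilon K\le\min(1,\varepsilon k).
$$
Fix $k\in\mathcal T_j$. The progressions $\mathcal T_j$ and $\mathcal T_{j+1}$ contribute at most $C(1+\sqrt{\Lambda/q})$ to the sum defining $\mathcal E$. For $i\ge1$, the points of $\mathcal T_{j+i+1}$ are at distance at least $i/\theta$ from $k$. Hence, by (11),
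$$
\mathcal E\le C\bigl(1+\sqrt{\Lambda/q}\bigr)+2\Lambda\sum_{1\le i\le4\theta K}(\theta/i)^{1/2}\le C\varepsilon K^{3/2}.
$$
Since $|\mathcal T|K^{-1/2}\ge\varepsilon K^{3/2}\ge1$, the right side of (10) is again bounded below. ∎

**Proposition 1.** *If $|E\xi_i|\le\eta_0m^{-1/2}$ for $i\le m$, then*
$$
P(\tau>m)+m^{-1}E[S_m^2;\,\tau>m]\le C(K/m)^{1/2}.
$$

*Proof.* By (3), the left side is at most $Cm^{-1}E(\tau\wedge m)$. It suffices to show that $E(\tau\wedge m)\le C\sqrt{Km}$. This is trivial if $m\le(A+4)K$. Otherwise Lemma 4 verifies the hypothesis of Lemma 2 with $b=b_0\sqrt K$, and (4) applies. ∎

For the lower bound, we estimate the probability that a walk which is already above the wedge stays there.

**Proposition 2.** *Fix $L\ge1$. Suppose that $E\xi_i\ge0$ for all $i$, and that $E\xi_i\ge2N^{-1/2}$ for $i>LN$. There are constants $b_1$ and $c_L>0$ such that, for large $N$, $\varepsilon\le N^{-1/2}$ and $z\ge b_1$,*
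$$
P(z+S_j>\varepsilon j\text{ for all }j\ge1)\ge c_L\min(1,zN^{-1/2}).
$$
*The sequence of increments may be finite or infinite.*

*Proof.* A finite sequence can be extended, so we take it to be infinite. Put $m=\lfloor\eta^2N\rfloor$, where $\eta\le\eta_0$ is chosen below. By monotonicity we may assume $\varepsilon=N^{-1/2}$ and $z\le\sqrt m$. Let
$$
M_j=S_j-ES_j,\qquad Z_j=z+M_j-\varepsilon j,\qquad \sigma=\min\{j:Z_j\le0\}.
$$
Take $b_1\ge b_0$ large. By Lemma 1, from any position in $[-z,z]$ the walk $Z$ is nonpositive $\lceil z^2\rceil$ steps later with probability at least $c$. Lemma 2 then gives $E(\sigma\wedge m)\le C_1z\sqrt m$, with $C_1$ independent of $\eta$.

Choose $\eta\le1/(2C_1)$. Optional stopping yields
$$
E[Z_m;\,\sigma>m]\ge EZ_{\sigma\wedge m}=z-\varepsilon E(\sigma\wedge m)\ge z/2 .
$$
By (3), $EZ_{\sigma\wedge m}^2\le Cz\sqrt m$. The Cauchy–Schwarz inequality now gives $P(\sigma>m)\ge cz/\sqrt m$.

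Next consider the event
$$
F=\{M_j\ge2L\sqrt N-j/\sqrt N\ \text{ for all }j\ge m\}.
$$
For $B>0$, the Hájek–Rényi inequality gives
$$
P\bigl(M_{m+j}-M_m<-B\sqrt N-j/\sqrt N\text{ for some }j\ge1\bigr)
\le\sum_{j\ge1}\frac C{(B\sqrt N+j/\sqrt N)^2}\le\frac CB .
$$
Fix $B$ so that this is at most $1/2$. The independent event $M_m\ge(2L+B)\sqrt N$ has probability bounded below for large $N$, by Lemma 1. Thus $P(F)\ge c_L$.

Both $\{\sigma>m\}$ and $F$ are increasing events in the independent variables $\xi_i$. By Harris's inequality, their intersection has probability at least the product of their probabilities. On this intersection $z+S_j>\varepsilon j$ for every $j$. For $j\le m$ this follows from $ES_j\ge0$. For $j\ge m$ it follows from $ES_j-\varepsilon j\ge j/\sqrt N-2L\sqrt N$. ∎

## 4. The Order of the Smallest Error $D_n$

We return to the regression problem. Replacing $Y$ by $-Y$ changes neither $D_n$ nor $K$, so we assume $\gamma>0$ in the proofs.

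Let $R_1<\dots<R_n$ be the ordered distances $|X_i-x|$. Given these distances, the variables $\xi_i=Y_{(i)}-p$ are independent. The law of $\xi_i$ is that of $Y-p$ given $|X-x|=R_i$. It is a mixture of conditional laws over a sphere, with weights proportional to $f$. By Taylor's formula and (A1),
$$
E\bigl(Y-p\ \big|\ |X-x|=\rho\bigr)=\gamma\rho^2+o(\rho^2).
$$
Regularity is preserved under mixtures. We can therefore choose $C_0$, and then $\rho_0>0$, so that $2\gamma\rho_0^2\le\eta_0$ and
$$
R_i\le\rho_0\quad\Longrightarrow\quad
\xi_i\text{ is conditionally regular, with mean in }\bigl[\tfrac12\gamma R_i^2,\ 2\gamma R_i^2\bigr]. \tag{12}
$$
We also arrange that $\Phi(\rho)=P(|X-x|\le\rho)\asymp\rho^d$ for $\rho\le\rho_0$. The variables $\Phi(R_i)$ are uniform order statistics. Put $c_0=\Phi(\rho_0)/2$. From now on, constants and the meaning of "large $n$" may also depend on $d$, $f$, $\gamma$, $\rho_0$ and a bound for $E(Y-p)^2$.

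**Theorem 1.** *Assume (A1)–(A3) and either (C) or (I), and let $N\le\kappa_n\le c_0n$. For large $n$, uniformly in $0<\varepsilon\le N^{-1/2}$,*
$$
P(D_n>\varepsilon)\asymp\min\bigl\{1,(K/N)^{1/2}\bigr\}, \tag{13}
$$
*where $K$ is given by (2). Moreover,*
$$
ED_n^2\asymp\int_0^{N^{-1/2}}\varepsilon\,P(D_n>\varepsilon)\,d\varepsilon . \tag{14}
$$

*Remark.* The restriction $\kappa_n\le c_0n$ keeps the window inside the neighborhood where the assumptions control the bias. It permits every sequence $\kappa_n=o(n)$ with $\kappa_n\ge N$.

*Proof.* We begin with the upper bound. On $\Omega_1=\{R_N\le\rho_0\}$, set
$$
m=\min\bigl\{N,\ \lfloor\eta_0^2/(2\gamma R_N^2)^2\rfloor\bigr\}\ge1 .
$$
By (12), Proposition 1 applies with this $m$, conditionally on the distances. We have $1/m\le1/N+CR_N^4$, and
$$
E[R_N^6;\Omega_1]\le CE\,\Phi(R_N)^{6/d}\le C(N/n)^{6/d}\le CN^{-3/2}.
$$
It follows that $E[m^{-3/2};\Omega_1]\le CN^{-3/2}$ and $E[m^{-1/2};\Omega_1]\le CN^{-1/2}$. Also $D_n\le|S_m|/m$, and $D_n>\varepsilon$ implies $\tau>m$.

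Off $\Omega_1$, fewer than $N$ sample points lie within $\rho_0$ of $x$. This has probability at most $e^{-cn}$, even if one observation is omitted. Since $D_n^2\le\sum_i(Y_i-p)^2$, independence gives
$$
E[D_n^2;\Omega_1^c]\le nE(Y-p)^2e^{-cn}.
$$
Combining these bounds with Proposition 1, we obtain
$$
P(D_n>\varepsilon)+N\,E[D_n^2;\,D_n>\varepsilon]\le C(K/N)^{1/2}. \tag{15}
$$

For the lower bound, fix a large integer $L$. With probability tending to one,
$$
\Phi(R_N)\le2N/n,\qquad \Phi(R_{LN})\ge LN/(2n),\qquad R_{\lfloor c_0n\rfloor}\le\rho_0 .
$$
Condition on distances with these properties. By (12), the variables $\xi_i$, $i\le c_0n$, are regular with nonnegative means. The means are at most $CN^{-1/2}$ for $i\le N$. For $i>LN$ they are at least $cL^{2/d}N^{-1/2}$, which exceeds $2N^{-1/2}$ by the choice of $L$.

Put $K_1=\min(K,N)$. We claim that, for some nonrandom $t\le N$, with probability at least $c$,
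$$
\tau>t\quad\text{and}\quad S_t-\varepsilon t\ge\max\bigl(b_1,\ c\sqrt{K_1}\bigr). \tag{16}
$$

First try $t=\lfloor\lambda K_1\rfloor$, with a small constant $\lambda$, and suppose that $t\ge t_0$ for a large constant $t_0$. Lemma 3 gives $P(\tau\le t)\le C\sqrt\lambda\le1/8$. Lemma 1 gives $P(S_t\ge c_1\sqrt t)\ge1/4$, for a constant $c_1$ independent of $\lambda$. Finally, $\varepsilon t\le\sqrt{\lambda t}\le c_1\sqrt t/2$. These three bounds prove (16).

If instead $\lfloor\lambda K_1\rfloor<t_0$, then $K_1$ is bounded. The variance and moment bounds imply $E(\xi_i-E\xi_i)_+\ge c$. Hence $P(\xi_i\ge c_2)\ge c_2$ for some constant $c_2>0$. Take $t=\lceil2b_1/c_2\rceil$. For large $n$ we have $\varepsilon<c_2/2$, and (16) holds whenever the first $t$ increments are all at least $c_2$. This proves the claim.

On the event (16), apply Proposition 2 to the increments after time $t$, with $z=S_t-\varepsilon t$. This gives $P(D_n>\varepsilon)\ge c(K_1/N)^{1/2}$ and completes the proof of (13).

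Finally take $\varepsilon=N^{-1/2}$, for which $K\le N^{1/2}$. By (13) and (15),
$$
E[D_n^2;\,D_n>N^{-1/2}]\le CN^{-1}P(D_n>N^{-1/2})\le CE\min(D_n^2,N^{-1}).
$$
Thus $ED_n^2\asymp E\min(D_n^2,N^{-1})$, which is (14). ∎

The *irrationality exponent* of an irrational number $p$ is the supremum of those $v$ for which $|p-a/q|<q^{-v}$ has infinitely many solutions. We can now state the main result.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(a) Under (C), $ED_n^2\asymp N^{-4/3}$.*

*(b) Under (I), $cN^{-3/2}\le ED_n^2\le CN^{-5/4}$. If $p$ is rational, then $ED_n^2\asymp N^{-3/2}$.*

*(c) Under (I), $ED_n^2\asymp N^{-4/3}$ if and only if*
$$
\inf_{q\ge1,\ a\in\mathbb Z}q^3|p-a/q|>0. \tag{17}
$$

*(d) Under (I), let $p$ be irrational, and let $\mu\in[3,\infty]$ be the larger of 3 and its irrationality exponent. With $1/\infty=0$,*
$$
\liminf_{n\to\infty}\frac{-\log ED_n^2}{\log N}=\frac54+\frac1{4\mu},\qquad
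\limsup_{n\to\infty}\frac{-\log ED_n^2}{\log N}=\frac32-\frac2{3(\mu+1)} .
$$

*(e) Let $Y$ be binary with $P(Y=1\mid X=z)=p+g(z)$. Here $f$ and $g$ are fixed, $g(x)=0$ and $|g|\le1/8$. Then*
$$
\sup_{1/4\le p\le3/4}ED_n^2\asymp N^{-5/4}.
$$

*Remark.* The constants in the rational case and in (c) may depend on $p$. Condition (17) holds for almost every $p$, by the Borel–Cantelli lemma. It also holds for every algebraic irrational, since these have irrationality exponent 2 by Roth's theorem [13]. For binary responses, the order is thus $n^{-6/(d+4)}$ when $r(x)=1/2$, and $n^{-16/(3(d+4))}$ when $r(x)=1/\sqrt2$.

*Proof.* All upper bounds come from (13) and (14). All lower bounds come from (13) and $ED_n^2\ge\varepsilon^2P(D_n>\varepsilon)$.

Part (a) follows by substituting $K=\varepsilon^{-2/3}$. The general bounds in (b) follow from $1\le K\le1/\varepsilon$. A rational $p=a/q$ is itself admissible for all small $\varepsilon$, with $K=q^2$. This proves (b).

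For (e), the constants of Theorem 1 can be chosen uniformly in $p$, so (b) gives the upper bound. For the lower bound take $\varepsilon=N^{-1/2}$ and $p=1/2+2\varepsilon$. The fraction $1/2$ is admissible for large $n$, and $K\asymp1/\varepsilon$.

For (c), assume (17) and take an admissible fraction. If $\Delta\le\varepsilon$, then $q\asymp\varepsilon^{-1/3}$. If $\Delta>\varepsilon$, use $q^2\Delta\ge c/q\ge c\varepsilon^{1/3}$. In either case $K\asymp\varepsilon^{-2/3}$, so $ED_n^2\asymp N^{-4/3}$.

For the converse, rational $p$ is covered by (b). Let $p$ be irrational. A reduced fraction with $q^3\Delta\le1$ and $\Delta\le N^{-1/2}$ is admissible for $\varepsilon=\Delta/2$, and then $K\ge1/(q\Delta)$. For every such fraction,
$$
ED_n^2\ge c\,\Delta^2\min\{1,(q\Delta N)^{-1/2}\}. \tag{18}
$$
As $n$ varies, $N$ takes every large integer value. If (17) fails, choose reduced fractions with $q^3\Delta\to0$, and take $N=\lfloor\Delta^{-2}\rfloor$. Then (18) gives
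$$
N^{4/3}ED_n^2\ge c(q^3\Delta)^{-1/6}\to\infty .
$$
This proves (c).

For (d), first suppose that $\mu<v<\infty$, so that $\Delta\ge cq^{-v}$ for every fraction. If $\Delta>\varepsilon$, then $q^2\Delta\ge c\Delta^{1-2/v}\ge c\varepsilon^{1-2/v}$. Hence $K\le C\varepsilon^{-1+1/v}$ in all cases, and
$$
\int_0^u\varepsilon P(D_n>\varepsilon)\,d\varepsilon\le CN^{-1/2}u^{3/2+1/(2v)},\qquad u\le N^{-1/2}. \tag{19}
$$
Since $K\le1/\varepsilon$, inequality (19) also holds with $v=\infty$ for every $p$. Taking $u=N^{-1/2}$ gives $ED_n^2\le CN^{-5/4-1/(4v)}$.

Next put $q_0=N^{2/(3(v+1))}\le N^{1/6}$, with $v$ finite. We claim that $ED_n^2\ge cq_0N^{-3/2}$. Take a fraction admissible for $\varepsilon=N^{-1/2}$. If $\Delta>\varepsilon$ or $q\ge q_0$, then $K\ge q_0^2$, and the claim follows. Otherwise $q^3\Delta\le1$, and (18) gives
$$
ED_n^2\ge c\min\{q_0^{-2v},\ q_0^{-(3v+1)/2}N^{-1/2}\}\ge cq_0N^{-3/2}.
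$$
Letting $v\downarrow\mu$ shows that all limit points in (d) lie between the two stated values. For $\mu=\infty$, this follows from (b). If $\mu=3$ the two values coincide, and (d) is proved.

For $\mu>3$, choose reduced fractions with $q\to\infty$ and $\Delta=q^{-v_q}$, where $v_q\to\mu$. Eventually $q^3\Delta\le1$. Along $N=\lfloor\Delta^{-2}\rfloor$, inequality (18) gives
$$
ED_n^2\ge c\Delta^{5/2}q^{-1/2}=N^{-5/4-1/(4\mu)+o(1)} .
$$
This identifies the lower limit.

Now take $N=\lfloor(q/\Delta)^{3/2}\rfloor$. Then $q^6\le N\le\Delta^{-2}$ and $q=N^{2/(3(\mu+1))+o(1)}$. The fraction is admissible for all $\varepsilon\in[\Delta,N^{-1/2}]$, with $K=q^2$. Split the integral in (14) at $\Delta$, and use (19) on its first part. This yields
$$
ED_n^2\le CN^{-3/2}\bigl(q+q^{3/2}\Delta^{1/(2v)}\bigr).
$$
For finite $\mu$, the last term in parentheses is $q^{3/2-\mu/(2v)+o(1)}$, and we let $v\downarrow\mu$. For $\mu=\infty$, take $v=\infty$ and note that $q=N^{o(1)}$. This identifies the upper limit. ∎

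It remains to show that a rule computed from the data can reach these orders. We select the estimate closest to a more accurate pilot, as in Devroye's double kernel method [6].

**Corollary.** *Under the assumptions of Theorem 1, every random $\hat k\in\{1,\dots,\kappa_n\}$ satisfies $E(r_{n,\hat k}-p)^2\ge ED_n^2$. If $f$ and $r$ are of class $C^s$ near $x$, for a known integer $s\ge2$, there is a data-driven $\hat k$ with*
$$
E(r_{n,\hat k}-p)^2\le2ED_n^2+Cn^{-2s/(2s+d)}. \tag{20}
$$
*This rule attains the order of $ED_n^2$ whenever $d\ge3$ and $s\ge3d/(d-2)$. Under (C), or under (I) and (17), it suffices that $d\ge2$ and $s\ge8d/(3d-4)$.*

*Proof.* The first assertion follows from (1).

Let $\tilde f$ and $\tilde h$ be kernel estimates of $f(x)$ and $r(x)f(x)$. Use a bounded, compactly supported kernel of order $s$ and the bandwidth $n^{-1/(2s+d)}$. Both estimates have squared bias and variance $O(n^{-2s/(2s+d)})$. Let $\tilde r$ be $\tilde h/\tilde f$ truncated to $[-n,n]$, with $\tilde r=0$ if $\tilde f=0$.

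By Bernstein's inequality, $P(\tilde f<f(x)/2)$ decreases faster than every power of $n$. Outside this event, $|\tilde r-p|\le2|\tilde h-p\tilde f|/f(x)$ for large $n$. Thus $E(\tilde r-p)^2=O(n^{-2s/(2s+d)})$.

Let $\hat k$ be the smallest minimizer of $|r_{n,k}-\tilde r|$ over $k\le\kappa_n$. The triangle inequality gives $|r_{n,\hat k}-p|\le D_n+2|\tilde r-p|$, which proves (20). The two conditions on $s$ make $n^{-2s/(2s+d)}$ of order at most $N^{-3/2}$ and $N^{-4/3}$, respectively. Theorem 2 completes the proof. ∎

The rule in the corollary serves to show that the lower bounds are sharp. When the relevant inequality for $s$ is strict, the pilot itself converges faster, by a power of $n$, than $r_{n,\hat k}$ for every choice of $\hat k\le\kappa_n$.

## References

1. Abramson, I. S. (1982). Arbitrariness of the pilot estimator in adaptive kernel methods. *J. Multivariate Anal.* **12**, 562–567.
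2. Bhattacharya, P. K., and Mack, Y. P. (1987). Weak convergence of $k$-NN density and regression estimators with varying $k$ and applications. *Ann. Statist.* **15**, 976–994.
3. Brown, L. D., Low, M. G., and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25**, 2607–2625.
4. Chung, K. L., and Erdős, P. (1947). On the lower limit of sums of independent random variables. *Ann. of Math.* **48**, 1003–1013.
5. Denisov, D., Sakhanenko, A., and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* **46**, 3313–3350.
6. Devroye, L. (1989). The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **25**, 533–580.
7. Devroye, L., and Lugosi, G. (2000). Variable kernel estimates: On the impossibility of tuning the parameters. In *High Dimensional Probability II*. Birkhäuser, Boston.
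8. Kesten, H., and Spitzer, F. (1963). Ratio theorems for random walks I. *J. Analyse Math.* **11**, 285–322.
9. Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Adv. Neural Inf. Process. Syst.* **24**; arXiv:1110.4300.
10. Krieger, A. M., and Pickands, J. (1981). Weak convergence and efficient density estimation at a point. *Ann. Statist.* **9**, 1066–1078.
11. Mack, Y. P. (1981). Local properties of $k$-NN regression estimates. *SIAM J. Algebraic Discrete Methods* **2**, 311–323.
12. Mack, Y. P., and Müller, H.-G. (1987). Adaptive nonparametric estimation of a multivariate regression function. *J. Multivariate Anal.* **23**.
13. Roth, K. F. (1955). Rational approximations to algebraic numbers. *Mathematika* **2**, 1–20.
14. Sain, S. R., and Scott, D. W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* **29**, 441–460.
15. Vysotsky, V. (2015). Limit theorems for random walks that avoid bounded sets, with applications to the largest gap problem. *Stochastic Process. Appl.* **125**, 1886–1910.
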